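\documentclass[12pt]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Gb}{\bar G}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ts}{\tilde{\mathbf{s}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{The Cost of Covariate-Blind, Distribution-Free Ranks\\ with Right-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{slzs} define ranks for right-censored residuals that have the complete-data sum and mean, but a variance that depends on the censoring distribution. This paper determines the cost of removing that dependence. We consider summaries computed, possibly with randomization, from the residuals and failure indicators alone. Local power is evaluated under i.i.d.\ sampling with bounded covariates, finite Fisher information, and residual censoring times independent of the covariates. The data then carry information $\int w_0^2\Gb\,dF$, where $F$ is the error distribution, $w_0$ is the optimal logrank weight and $\Gb$ is the censoring survivor function. We prove that, if the null distribution of a summary does not depend on the censoring times, every test based on it and the covariates obeys the Gaussian power envelope with information $\int w_0^2\Gb^2dF$. An exact randomized rank test, with scores tuned to $F$ and $\Gb$, attains this bound. For a scalar covariate, the same bound applies to linear permutation tests that are only asymptotically valid, at all levels, under covariate-dependent censoring; the balanced two-sample design is the sole exception. We also find the sharp trade-off between the efficiency of such tests and the worst-case inflation of their null variance.
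\end{abstract}

\section{Introduction}

Rank methods for the linear model rest on two properties. First, the ranks of the true residuals are uniformly distributed over permutations, so that one null distribution serves for every continuous error law. Second, reducing the residuals to their ranks loses no information about the slope in large samples, so that rank tests and R-estimators with suitable scores are efficient; see \citet{jaeckel} and \citet{hss}. \citet{hw} show that these properties go together in a broad class of semiparametric models with a group structure.

For right-censored outcomes, the second property is well understood. Censored-data scores were proposed by \citet{gehan}, \citet{peto} and \citet{prentice}, and the corresponding estimators for the accelerated failure time model were studied by \citet{tsiatis}, \citet{ritov} and \citet{fr}. Recently, \citet{slzs} asked how closely the complete-data notion of rank can be reproduced under censoring. Their imputed ranks have exactly the complete-data sum, and the population version has exactly the complete-data mean. The correspondence stops at the second moment. The variance of an imputed rank depends on the censoring distribution (their Theorem 1), and the variance of the estimating function does not in general factor into a variance of ranks and a variance of covariates (their Theorem 4).

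This gap is the source of a familiar difficulty. Permutation tests based on censored-data scores are exact when all subjects share one censoring distribution, but can have the wrong size otherwise. Remedies include the variance estimator of \citet{breslow}, the studentized permutation test of \citet{neuhaus}, and the imputation methods of \citet{hgs} and \citet{wlg}; see \citet{ls} for a design-based analysis. Closest in aim to the present work is \citet{rss}, who use optimal transport to turn a censored sample into an uncensored one before applying a standard permutation test. All of these methods use the covariates to repair the null distribution. They do not provide ranks in the classical sense, computed once from the residuals and then usable against any covariate. Whether such ranks can be both distribution-free and efficient appears not to have been settled, and we know of no earlier bound for them beyond the usual information bound for censored data.

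Our purpose is to find the sharp bound. We evaluate power where the residual censoring times are in fact independent of the covariates, and so measure the cost of protection against a dependence that is absent. The answer is that distribution-free ranks are at best as informative as data that have been censored \emph{twice}, by two independent copies of the censoring time. The bound covers every summary of the residuals and failure indicators whose null distribution is free of the censoring times, and every test based on that summary and the covariates. For linear statistics, matching the second moment already incurs the whole loss. In this sense, the agreement in first moments obtained by \citet{slzs} is generally the most that can be had at full efficiency.

Section \ref{sec:notation} sets out the model and assumptions. Section \ref{sec:ranks} gives the bound and a rank test that attains it. In Section \ref{sec:scores}, we drop the requirement of a fixed null distribution and ask only that a linear permutation test be approximately valid. Section \ref{sec:examples} evaluates the bounds in examples, and Section \ref{sec:discuss} discusses their scope. Proofs are in the Appendix.

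\section{Notation}
\label{sec:notation}

Let $T_i^*$ and $C_i^*$ be the failure and censoring times of subject $i$, and suppose
\[
\log T_i^*=X_i^T\beta+\epsilon_i,\qquad i=1,\ldots,n,
\]
with the intercept absorbed into $\epsilon_i$. Fix a hypothesis $H_0:\beta=\beta_0$, and let $c_i=\log C_i^*-X_i^T\beta_0\in(-\infty,\infty]$ be the residual censoring time. We observe $X_i$ and $D_i=(e_i,\Delta_i)$, where $e_i=\log(T_i^*\wedge C_i^*)-X_i^T\beta_0$ and $\Delta_i=I\{T_i^*\le C_i^*\}$. Under $H_0$, $D_i=(\epsilon_i\wedge c_i,I\{\epsilon_i\le c_i\})$. Bold symbols such as $\bX$, $\bD$ and $\bc$ collect all $n$ subjects.

The following assumptions hold throughout. The triples $(X_i,c_i,\epsilon_i)$ are i.i.d., and $\epsilon_i$ is independent of $(X_i,c_i)$. The $p$-vector $X_i$ is bounded, with mean $\mu_X$ and positive definite covariance matrix $\Sigma_X$. The error CDF $F$ has an absolutely continuous density $f$ with finite Fisher information. The distribution $G$ of $c_i$ is arbitrary, and $\Gb(u)=P\{c_i\ge u\}$. Write $S=1-F$, and let $\lambda_F$ and $\Lambda_F$ be the hazard and cumulative hazard functions. Put $w_0=-f'/f-\lambda_F=-\lambda_F'/\lambda_F$ and
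\begin{equation}
\label{eq:IJ}
\cI_0=\int w_0^2\,dF,\qquad \cI=\int w_0^2\,\Gb\,dF,\qquad \cJ=\int w_0^2\,\Gb^2\,dF .
\end{equation}
Here $\cI_0$ equals the Fisher information of $f$ \citep{ej}. We assume $\cI>0$.

Censoring is called \emph{homogeneous} when $c_i$ is independent of $X_i$. The main example is a test of $\beta_0=0$ with censoring times that do not depend on the covariates. Under homogeneous censoring, $P_{n,h}$ denotes the law obtained from the null law by replacing $\epsilon_i$ with $\epsilon_i+n^{-1/2}h^T(X_i-\mu_X)$. This is the local alternative $\beta=\beta_0+n^{-1/2}h$, with the intercept adjusted to center the covariates. Probabilities and expectations without a subscript refer to $H_0$. Finally, $\Phi$ is the standard normal CDF and $\Phi(z_\alpha)=1-\alpha$.

\section{Distribution-Free Ranks and Inference}
\label{sec:ranks}

\subsection{Brief review: imputed ranks}

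Under homogeneous censoring, the likelihood score for $h$ at zero is $n^{-1/2}\sum_i(X_i-\mu_X)s_i$, where
\begin{equation}
\label{eq:s}
s_i=-\Delta_i\frac{f'(e_i)}{f(e_i)}+(1-\Delta_i)\lambda_F(e_i).
\end{equation}
The information in the observed data is $\cI\Sigma_X$. A score function $a\in L^2(0,1)$ corresponds to the logrank weight
\begin{equation}
\label{eq:wa}
w_a(u)=a(F(u))-\frac{1}{S(u)}\int_u^\infty a(F(y))\,dF(y).
\end{equation}
Under the usual regularity conditions, the quasi-score test with this weight has noncentrality parameter $h^T\Sigma_Xh$ times the efficacy
\begin{equation}
\label{eq:usual}
\Bigl(\int w_aw_0\Gb\,dF\Bigr)^2\Big/\int w_a^2\Gb\,dF .
\end{equation}
The efficacy equals $\cI$ when $w_a=w_0$.

For the Wilcoxon score $a(u)=u$, we have $w_a=-S/2$, which is optimal for logistic errors. The population rank of \citet{slzs} is then $\mathcal R=\Delta F(e)+(1-\Delta)\{1-S(e)/2\}$. Their Theorem 1, applied with a fixed censoring time, gives
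\begin{equation}
\label{eq:moments}
E(\mathcal R\mid c)=\frac12,\qquad \Var(\mathcal R\mid c)=\frac{1-S^3(c)}{12}.
\end{equation}
Thus the mean is that of a uniform variable, while the variance depends on the length of follow-up.

\subsection{A bound for all censoring-free summaries}

We call $W_n$ \emph{covariate-blind} if it is a measurable function of $(\bD,U)$, where $U$ is an auxiliary random element independent of the sample. It may take values in any measurable space, and its definition may use $F$ and $G$. Examples include the imputed ranks of \citet{slzs}, the Gehan and Prentice scores, and any number of random imputations from the pooled Kaplan--Meier estimator.

We call $W_n$ \emph{censoring-free} if it is independent of $\bc$ under $H_0$. Ranks that are distribution-free under arbitrary covariate-dependent censoring have this property, since fixed and unequal censoring times are a special case. For large-sample results, less is needed. We call $W_n$ \emph{asymptotically censoring-free} if
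\begin{equation}
\label{eq:acf}
\frac1{n^2}\sum_{i,j=1}^nE\bigl|E\{g(c_i)g(c_j)\mid W_n\}\bigr|\longrightarrow0
\end{equation}
for every bounded measurable $g$ with $Eg(c)=0$. For a censoring-free summary, only the terms with $i=j$ remain, so \eqref{eq:acf} holds.

\begin{thm}
\label{thm:bound}
Suppose censoring is homogeneous and $W_n$ is covariate-blind.
\begin{enumerate}
\item[(a)] If $W_n$ is censoring-free, then for every $n$ the Fisher information for $h$ at zero in $(W_n,\bX)$ is at most $\cJ\Sigma_X$.
\item[(b)] Let $W_n$ be asymptotically censoring-free, and let $\phi_n=\phi_n(W_n,\bX)\in[0,1]$ be any tests with $\limsup_nE\phi_n\le\alpha\in(0,1)$. Then, for every $h$,
\begin{equation}
\label{eq:envelope}
\limsup_{n\to\infty}E_{n,h}\phi_n\le\Phi\bigl\{(\cJ\,h^T\Sigma_Xh)^{1/2}-z_\alpha\bigr\}.
\end{equation}
\item[(c)] Let $W_n$ be asymptotically censoring-free. Suppose $\sqrt n(\widehat\beta-\beta_0)$ differs by $o_P(1)$ from a function of $(W_n,\bX)$, and converges in distribution to $N(h,\Omega)$ under $P_{n,h}$ for every $h$, with $\Omega$ nonsingular. Then $\Omega-(\cJ\Sigma_X)^{-1}$ is nonnegative definite.
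\end{enumerate}
\end{thm}

Since $\Gb^2$ is the survivor function of the minimum of two independent censoring times, $\cJ\Sigma_X$ is the information in a sample that has been censored twice. We have $\cJ<\cI$ unless $w_0^2\Gb(1-\Gb)=0$ almost everywhere with respect to $F$, as happens with a single fixed censoring time. Part (c) applies to a regular R-estimator built from $W_n$ whenever it admits the usual linearization in terms of its estimating function at $\beta_0$.

The reason for the second factor $\Gb$ is easiest to see for a score $b$ that depends on one subject. If $E(b\mid c)=0$ for all $c$, the expected score given the subject's record must evolve as a martingale in the length of follow-up, with some weight $w$. Its covariance with the likelihood score is $\int ww_0\Gb\,dF$. If $\Var(b\mid c)$ is also constant, it must be at least the variance under complete follow-up, which is $\int w^2dF$. The factor $\Gb$ therefore disappears from the denominator of \eqref{eq:usual}, and the Cauchy--Schwarz inequality gives $\cJ$.

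Part (b) needs more than this calculation, and does not follow from part (a). A summary could have little Fisher information at $h=0$ and still support a powerful nonlinear test, for instance by revealing a vector only up to its sign. The proof in Appendix \ref{app:bound} controls all directions that $W_n$ can reveal.

\subsection{Attaining the bound}

To show that \eqref{eq:envelope} is sharp, we complete the observed ordering at random. Let $t_1<\cdots<t_K$ be the uncensored residuals, and let $n_k=\#\{i:e_i\ge t_k\}$. With independent standard exponential variables $\xi_1,\ldots,\xi_n,\xi_1',\ldots,\xi_n'$, set
\begin{equation}
\label{eq:V}
V_i=\sum_{k:\,t_k\le e_i}\frac{\xi_k}{n_k}+(1-\Delta_i)\xi_i',
\end{equation}
and let $R_i$ be the rank of $V_i$. These ranks are covariate-blind and respect every ordering determined by the data. Without censoring, they are the ordinary ranks.

The ingredients of \eqref{eq:V} are classical. The completion is implicit in the generalized rank vector of \citet{prentice}, and the exponential spacings are standard for progressively censored samples \citep[e.g.,][]{ci}. With $\Lambda_F(e_i)$ in place of the sum, $e^{-V_i}$ is the randomized survival probability of \citet{lwf}.

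For nonconstant $a\in L^2(0,1)$, let $a_n(k)=n\int_{(k-1)/n}^{k/n}a(u)\,du$; these are the scores that \citet{slzs} assign to an uncensored sample. Let $b_1,\ldots,b_n$ be the values $a_n(R_i)$, centered and scaled to have average zero and average square one.

\begin{thm}
\label{thm:attain}
\begin{enumerate}
\item[(a)] Under $H_0$, for every $n$, every continuous $F$ and every joint law of $(X,c)$, the vector $(R_1,\ldots,R_n)$ is a uniform random permutation, independent of $(\bX,\bc)$.
\item[(b)] Under homogeneous censoring and $P_{n,h}$,
\begin{equation}
\label{eq:rho}
n^{-1/2}\sum_{i=1}^nb_iX_i\stackrel d\to N\{\rho(a)\Sigma_Xh,\Sigma_X\},\qquad
\rho(a)=\frac{\int w_aw_0\Gb\,dF}{(\int w_a^2\,dF)^{1/2}} .
\end{equation}
The maximum of $\rho(a)$ is $\cJ^{1/2}$. Up to location and positive scale, the unique maximizer in $L^2(0,1)$ is given by
\begin{equation}
\label{eq:astar}
a^*(F(u))=w_0(u)\Gb(u)-\int_{-\infty}^uw_0\Gb\,d\Lambda_F .
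\end{equation}
With $a=a^*$ and $h\neq0$, the exact size-$\alpha$ permutation test that rejects for large values of $\sum_ib_ih^TX_i$ attains \eqref{eq:envelope}.
\end{enumerate}
\end{thm}

The score $a^*$ depends on $F$ and $G$. By part (a), an incorrect guess at either affects the power of the test but not its size.

\begin{remark}
For logistic errors, $w_0=-S$, and \eqref{eq:astar} becomes
\[
a^*(F(u))=P\{e\le u,\Delta=1\}-P\{e\ge u\}.
\]
This is the population form of Gehan's score. The dependence of the Gehan weight on the censoring distribution is a drawback within the weighted logrank class, as \citet{slzs} emphasize. For distribution-free ranks and logistic errors, the same dependence is optimal.
\end{remark}

\begin{remark}
If the Wilcoxon score is applied to $R_i$, the ratio of $\rho(a)^2$ to \eqref{eq:usual} is $3\int S^2\Gb\,dF=1-ES^3(c)$. By \eqref{eq:moments}, this equals $12\,\Var(\mathcal R)$. The variance formula of \citet{slzs} thus gives the efficiency of the exact Wilcoxon test relative to their quasi-score test.
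\end{remark}

\section{Extending the bound to general scores}
\label{sec:scores}

One might settle for scores that are not distribution-free, provided the complete-data variance formula can be used with them. In this section, $X$ is scalar. A \emph{score vector} is any covariate-blind $b=(b_1,\ldots,b_n)$ with
\begin{equation}
\label{eq:scores}
\sum_{i=1}^nb_i=0,\qquad \frac1n\sum_{i=1}^nb_i^2=1,\qquad \max_i|b_i|=o_P(n^{1/2}).
\end{equation}
The last requirement is Noether's condition. It ensures that
\[
Z_n=\sum_{i=1}^nb_iX_i\Big/\Bigl\{\sum_{i=1}^n(X_i-\bar X)^2\Bigr\}^{1/2}
\]
has an asymptotically standard normal permutation distribution.

\subsection{Arbitrary covariate distributions}

Fix $F$ and $G$, and let $\kappa\ge1$. We call the scores \emph{$\kappa$-valid} if, under $H_0$,
\begin{equation}
\label{eq:valid}
\limsup_{n\to\infty}P\{|Z_n|>z\}\le2\Phi(-z/\sqrt\kappa)\qquad\text{for all }z>0,
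\end{equation}
for every joint law of $(X,c)$ in which $X$ is bounded and nondegenerate and $c\sim G$. For $\kappa=1$, this says that the two-sided permutation test is asymptotically valid at every level, however censoring depends on the covariate. Larger values allow the permutation variance to be too small by a factor of at most $\kappa$. Define
\begin{equation}
\label{eq:Jk}
\cJ_\kappa=\min_{0\le\theta\le1}\int_{\{\Gb>0\}}\frac{w_0^2\,\Gb^2}{(1-\theta)\Gb+\theta/\kappa}\,dF .
\end{equation}

\begin{thm}
\label{thm:frontier}
If the scores are $\kappa$-valid, then under homogeneous censoring, for all $h>0$ and all $z$,
\begin{equation}
\label{eq:frontier}
\limsup_{n\to\infty}P_{n,h}\{Z_n>z\}\le\Phi\bigl\{h(\cJ_\kappa\Sigma_X)^{1/2}-z\bigr\}.
\end{equation}
There are $\kappa$-valid randomized scores, depending on $F$ and $G$, whose power converges to the right-hand side. Moreover, $\cJ_\kappa=\kappa\cJ$ when $\kappa\le\cJ/\int w_0^2\Gb^3dF$, so that $\cJ_1=\cJ$; and $\cJ_\kappa=\cI$ if and only if $\kappa\ge\cI^{-1}\int_{\{\Gb>0\}}w_0^2\,dF$.
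\end{thm}

Theorems \ref{thm:attain} and \ref{thm:frontier} show that asymptotic validity of a linear permutation test costs as much as exact uniformity of the entire rank vector. At the other end of the range, suppose the errors are logistic and $\Gb>0$ everywhere. Full efficiency then requires $\kappa\ge1/\{1-ES^3(c)\}$. This is the ratio of the supremum of the conditional variance in \eqref{eq:moments} to its average, so the imbalance in \eqref{eq:moments} is the least that full efficiency allows.

\begin{remark}
The moment bound behind Theorem \ref{thm:frontier} also holds for finite $n$. By Lemma \ref{lem:corr}(a) in the Appendix, a covariate-blind score whose conditional mean and variance given $c_i$ are constant has squared correlation at most $\cJ/\cI$ with $s_i$. In contrast, $\mathcal R$ has correlation one with the likelihood score when the errors are logistic.
\end{remark}

\subsection{A fixed covariate distribution}

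The marginal distribution of $X$ is observable and is often set by design. It is therefore reasonable to require validity only for that distribution, and to let the scores depend on it. This helps in exactly one case.

\begin{thm}
\label{thm:design}
Fix a nondegenerate distribution $Q$ with bounded support. Consider score vectors that satisfy \eqref{eq:valid} with $\kappa=1$ for every joint law of $(X,c)$ with marginals $Q$ and $G$. Evaluate power under homogeneous censoring with $X\sim Q$ and $h>0$.
\begin{enumerate}
\item[(a)] If $Q$ puts mass $1/2$ on each of two points, there are such scores with $P_{n,h}\{Z_n>z\}\to\Phi\{h(\cI\Sigma_X)^{1/2}-z\}$.
\item[(b)] For every other $Q$, all such scores satisfy $\limsup_nP_{n,h}\{Z_n>z\}\le\Phi\{h(\cJ\Sigma_X)^{1/2}-z\}$, and this bound is attained.
\end{enumerate}
\end{thm}

Part (a) is an instance of the known robustness of balanced two-sample permutation tests to unequal variances \citep{romano}. Part (b) shows that any fixed imbalance, however small, incurs the full loss.

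\section{Examples}
\label{sec:examples}

Suppose the censoring hazard is proportional to the failure hazard, so that $\Gb=S^\nu$ and the censored fraction is $\pi=\nu/(1+\nu)$. For standard extreme value errors, which correspond to Weibull failure times, $w_0=-1$. Then $\cI=1/(1+\nu)$ and $\cJ=1/(1+2\nu)$. For logistic errors, $\cI=1/(3+\nu)$ and $\cJ=1/(3+2\nu)$. The best possible efficiencies are therefore
\[
\frac{\cJ}{\cI}=\frac1{1+\pi}\quad\text{(extreme value)},\qquad
\frac{\cJ}{\cI}=\frac{3-2\pi}{3-\pi}\quad\text{(logistic)}.
\]
Table \ref{tab:eff} compares these with the result of applying the complete-data optimal score to the ranks $R_i$. By \eqref{eq:rho}, that choice has efficiency $\cI/\cI_0$.

\begin{table}[htb]
\centering
\begin{tabular}{llccc}
\toprule
Errors & Score applied to $R_i$ & $\pi=0.25$ & $\pi=0.50$ & $\pi=0.75$\\
\midrule
Extreme value & $a^*$ (the bound) & 0.800 & 0.667 & 0.571\\
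 & Logrank & 0.750 & 0.500 & 0.250\\
Logistic & $a^*$ (the bound) & 0.909 & 0.800 & 0.667\\
 & Wilcoxon & 0.900 & 0.750 & 0.500\\
\bottomrule
\end{tabular}
\caption{Pitman efficiency of distribution-free rank tests relative to the optimal weighted logrank test when $\Gb=S^\nu$. Entries are computed from the closed-form expressions.}
\label{tab:eff}
\end{table}

To illustrate Theorem \ref{thm:frontier}, take extreme value errors and $\pi=1/2$. Asymptotically valid permutation tests have efficiency at most $2/3$. With $\kappa=4/3$, which allows a nominal two-sided 5\% test to have size up to 9.0\%, the best efficiency is $8/9$. Full efficiency requires $\kappa\ge2$, and $\kappa=2$ allows size up to 16.6\%.

There is no positive lower bound on $\cJ/\cI$ over censoring distributions. If $c=\infty$ with probability $\delta$ and $c=t$ otherwise, then $\cJ/\cI\to\delta$ as $t\to-\infty$.

\section{Discussion}
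\label{sec:discuss}

With complete data, one set of ranks is both distribution-free and asymptotically fully informative about the slope. With random right censoring, covariate-blind ranks generally cannot be both. The imputed ranks of \citet{slzs}, used with the optimal score, retain the information and give up the fixed null distribution. The ranks defined through \eqref{eq:V} retain the null distribution and lose as little information as possible. For linear permutation tests, Theorem \ref{thm:frontier} describes the best compromises between these choices.

The bounds do not apply to procedures that use the covariates in forming the ranks or in estimating the variance within risk sets. In particular, they do not restrict the quasi-score test of \citet{slzs} or the test of \citet{neuhaus}. They explain why such variance estimators are needed. When $\cJ<\cI$ and the design is not a balanced two-sample comparison, no covariate-blind choice of scores makes the ordinary permutation test both valid and efficient.

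Some questions remain open. We have evaluated power only under homogeneous censoring, which usually fails when $\beta_0\ne0$ because $c_i$ then involves $X_i^T\beta_0$. In that case the residual records carry information about the covariates, and we do not know the sharp bound. Our attainment results concern tests; we have not studied the roots of an estimating equation built from \eqref{eq:V}. Finally, the scores used for sharpness when $\kappa>1$, and in Theorem \ref{thm:design}(a), use $F$, and their validity is established only at that $F$. The test of Theorem \ref{thm:attain} is exact for every continuous $F$.

\newpage
\appendix
\section{Appendix}

Two known facts are used repeatedly. For $w\in L^2(F)$ and $t\in(-\infty,\infty]$, put
\[
m_w(t)=w(\epsilon)I\{\epsilon\le t\}-\int_{-\infty}^{\epsilon\wedge t}w\,d\Lambda_F,\qquad
\cF_t=\sigma(\epsilon\wedge t,I\{\epsilon\le t\}).
\]
The first fact \citep{rw,ej} is that $m_w$ is a mean-zero $\cF_t$-martingale with
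\begin{equation}
\label{eq:iso}
E\{m_w(t)m_v(t')\}=\int_{-\infty}^{t\wedge t'}wv\,dF ,
\end{equation}
and that every $\gamma\in L^2(F)$ satisfies $\gamma(\epsilon)=E\gamma(\epsilon)+m_w(\infty)$, where $w(u)=\gamma(u)-S(u)^{-1}\int_u^\infty\gamma\,dF$. Note that $m_w(c)$ is a function of $D$. Taking $\gamma=-f'/f$ shows that the score \eqref{eq:s} is $s=m_{w_0}(c)$.

The second fact \citep{ly,bkrw} is that differentiability in quadratic mean is preserved when an observation is replaced by a measurable function of it. The new score is the conditional expectation of the old one. A location family with finite Fisher information is differentiable in quadratic mean, so this applies to the alternatives $P_{n,h}$. In particular, they are contiguous to the null.

For $u,v\in\mathbb R^n$, write $\ip uv=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\ip uu$. For fixed $\kappa\ge1$ and $\theta\in[0,1]$, define
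\[
H_\theta=(1-\theta)\Gb+\theta/\kappa,\qquad
v_\theta=\frac{w_0\Gb}{H_\theta}\,I\{\Gb>0\},\qquad
j(\theta)=\int v_\theta^2H_\theta\,dF=\int v_\theta w_0\Gb\,dF .
\]
Thus $\cJ_\kappa=\min_\theta j(\theta)$. Since $H_\theta\ge\Gb/\kappa$, we have $|v_\theta|\le\kappa|w_0|$. By dominated convergence, the convex function $j$ is continuously differentiable on $[0,1]$, with
\begin{equation}
\label{eq:jprime}
j'(\theta)=\int v_\theta^2\Gb\,dF-\frac1\kappa\int v_\theta^2\,dF .
\end{equation}
Now $j(0)=\cI$ and $j(1)=\kappa\cJ$. The minimum is attained at zero if and only if $j'(0)\ge0$, and at one if and only if $j'(1)\le0$. This proves the final assertions of Theorem \ref{thm:frontier}, including $\cJ_1=\cJ$.

\subsection{A decomposition of the likelihood score}

\begin{lem}
\label{lem:dec}
Let $\kappa\ge1$ and $\delta>0$, and let $\theta$ minimize $j$. There exist $t\in(-\infty,\infty]$ with $\Gb(t)>0$, a bounded $g$ with $Eg(c)=0$, and square-integrable functions $\zeta,\eta,r$ of $(\epsilon,c)$ such that
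\begin{equation}
\label{eq:dec}
s=q(c)\zeta+g(c)+\eta+r,\qquad q(c)=1-\theta+\frac{\theta\,I\{c\ge t\}}{\kappa\,\Gb(t)},
\end{equation}
where $E\{q(c)\zeta^2\}\le\cJ_\kappa$, $E(\eta\mid D)=0$ and $Er^2\le\delta^2$.
\end{lem}

{\sc Proof:}
Work in the Hilbert space of mean-zero, square-integrable functions of $D$. Let $\cC$ be the closure of the subspace of functions $E\{g(c)\mid D\}$ with $g$ bounded and $Eg(c)=0$. We first show that
\begin{equation}
\label{eq:complete}
\cC^\perp\ \text{is contained in the closure of}\ \{m_w(c):w\in L^2(F)\}.
\end{equation}
This is the familiar saturation property of the random censoring model, which we verify for arbitrary $G$.

Let $k\in\cC^\perp$, so that $E\{k(D)\mid c\}=0$. Put $k_u=k(\epsilon\wedge u,I\{\epsilon\le u\})$. There is a set $A$ with $P\{c\in A\}=1$ such that $k_u$ is square integrable with mean zero for every $u\in A$. For $u<u'$ in $A$, the difference $k_{u'}-k_u$ has mean zero and vanishes on $\{\epsilon\le u\}$. Since $\{\epsilon>u\}$ is an atom of $\cF_u$, it follows that $k_u=E(k_{u'}\mid\cF_u)$.

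Fix $u'\in A$ and write $k_{u'}=m_w(\infty)$. Then $m_w(u)=k_{u\wedge u'}$ for $u\in A$, and
\[
E\{k(D)-m_w(c)\}^2=\int_{(u',\infty]}E(k_u-k_{u'})^2\,dG(u)\le E[k(D)^2I\{c>u'\}].
\]
Because $\inf_{u'\in A}P\{c>u'\}=0$, the right-hand side can be made arbitrarily small. This proves \eqref{eq:complete}.

Next choose $t$ with $\Gb(t)>0$ and $\cI_0P\{c>t\}\le\delta^2/4$. One may take the upper endpoint of $G$ if it is an atom, and a point sufficiently near it otherwise. Set
\[
s^\circ=m_{w_0}(c\wedge t),\qquad \zeta=m_{v_\theta}(c\wedge t).
\]
By \eqref{eq:iso}, $E(s-s^\circ)^2\le\delta^2/4$. For $u\le t$, we have $E[q(c)I\{c\ge u\}]=H_\theta(u)$. Conditioning on $c$ and using \eqref{eq:iso} therefore gives
\[
E\{q(c)\zeta^2\}=\int_{-\infty}^tv_\theta^2H_\theta\,dF\le\cJ_\kappa
\]
and, for every $w\in L^2(F)$,
\[
E\{m_w(c)q(c)\zeta\}=\int_{-\infty}^twv_\theta H_\theta\,dF=\int_{-\infty}^tww_0\Gb\,dF=E\{m_w(c)s^\circ\}.
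\]
Both $s^\circ$ and $q(c)\zeta$ have mean zero. Hence $s^\circ-E\{q(c)\zeta\mid D\}$ is a mean-zero function of $D$ orthogonal to every $m_w(c)$. By \eqref{eq:complete}, it belongs to $\cC$. Choose a bounded, centered $g$ such that $E\{g(c)\mid D\}$ is within $\delta/2$ of it in $L^2$. The lemma follows with
\[
\eta=E\{q(c)\zeta+g(c)\mid D\}-q(c)\zeta-g(c),\qquad r=s-E\{q(c)\zeta+g(c)\mid D\}.
\]
\done

\begin{lem}
\label{lem:corr}
Let $b=(b_1,\ldots,b_n)$ be covariate-blind and let $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $Eb_i^2\le1$, $E(b_i\mid c_i)=0$ and $E(b_i^2\mid c_i)\le\kappa$, then $|E(b_is_i)|\le\cJ_\kappa^{1/2}$.
\item[(b)] Suppose $\|b\|_n\le1$ and that, for every bounded $g$ with $Eg(c)=0$ and every $t$ with $\Gb(t)>0$,
\begin{equation}
\label{eq:two}
\frac1n\sum_{i=1}^nb_ig(c_i)=o_P(1),\qquad
\frac1n\sum_{i=1}^nb_i^2I\{c_i\ge t\}\le\kappa\,\Gb(t)+o_P(1).
\end{equation}
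Then $|\ip b\bs|\le\cJ_\kappa^{1/2}+o_P(1)$.
\end{enumerate}
\end{lem}

{\sc Proof:}
Apply \eqref{eq:dec} to each subject. Given $(\bD,U)$, the vector $b$ is fixed and the $\eta_i$ are independent with mean zero.

For (a), $E\{b_ig(c_i)\}=E(b_i\eta_i)=0$ and $|E(b_ir_i)|\le\delta$. Also $E\{b_i^2q(c_i)\}\le1$, so the Cauchy--Schwarz inequality gives $|E\{b_iq(c_i)\zeta_i\}|\le\cJ_\kappa^{1/2}$. Let $\delta\to0$.

For (b), the term involving $g$ is $o_P(1)$ by assumption. The conditional variance of $n^{-1}\sum_ib_i\eta_i$ is at most $n^{-1}\max_iE(\eta_i^2\mid D_i)$. This is $o_P(1)$, because the variables in the maximum are i.i.d.\ and integrable. By the law of large numbers, $|n^{-1}\sum_ib_ir_i|\le\delta+o_P(1)$. Finally, \eqref{eq:two} gives $n^{-1}\sum_ib_i^2q(c_i)\le1+o_P(1)$, so that
\[
\Bigl\{\frac1n\sum_ib_iq(c_i)\zeta_i\Bigr\}^2\le\Bigl\{\frac1n\sum_ib_i^2q(c_i)\Bigr\}\Bigl\{\frac1n\sum_iq(c_i)\zeta_i^2\Bigr\}\le\cJ_\kappa+o_P(1).
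\]
Since $\delta$ is arbitrary, (b) follows.
\done

\subsection{Local alternatives}

Assume homogeneous censoring and fix $h$. Put $x_i=h^T(X_i-\mu_X)$, $\sigma^2=h^T\Sigma_Xh$ and
\[
L(v)=\prod_{i=1}^n(1+n^{-1/2}x_iv_i),\qquad v\in\mathbb R^n .
\]
Given $\delta>0$, let $\tilde s$ be a bounded function of $D$ with $E(s-\tilde s)^2\le\delta^2$, and let $\ts=(\tilde s(D_1),\ldots,\tilde s(D_n))$. For large $n$, $L(\ts)$ is a probability density with respect to the null law.

\begin{lem}
\label{lem:local}
\begin{enumerate}
\item[(a)] For any $[0,1]$-valued functions $\phi_n$ of $(\bX,\bD,U)$,
\[
\limsup_n\bigl|E_{n,h}\phi_n-E\{\phi_nL(\ts)\}\bigr|\le\sigma\delta .
\]
\item[(b)] Let $b$ be covariate-blind and satisfy \eqref{eq:scores}. For every $z$ and every $u\in\mathbb R^p$ with $u^T\Sigma_Xu=1$,
\[
P_{n,h}\Bigl\{n^{-1/2}\sum_ib_iu^TX_i>z\Bigr\}=E\,\Phi\bigl(\ip b\bs\,u^T\Sigma_Xh-z\bigr)+o(1).
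\]
\end{enumerate}
\end{lem}

{\sc Proof:}
For a single pair $(X,D)$, the two laws in (a) lie on paths that are differentiable in quadratic mean, with scores $xs$ and $x\tilde s$. If $p_n$ and $\tilde p_n$ are their densities, then
\[
n\int(p_n^{1/2}-\tilde p_n^{1/2})^2\longrightarrow\sigma^2E(s-\tilde s)^2/4.
\]
Squared Hellinger distance is subadditive over independent observations, and Hellinger distance bounds total variation distance. This proves (a).

Under the law with density $L(\ts)$, the pair $(\bD,U)$ keeps its null distribution. Given $(\bD,U)$, the variables $u^T(X_i-\mu_X)$ are independent and bounded. Their means are $n^{-1/2}\tilde s_iu^T\Sigma_Xh$, and their variances are $1+O(n^{-1/2})$, uniformly in $i$. By \eqref{eq:scores} and the Berry--Esseen theorem, the formula in (b) holds under this law with $\ts$ in place of $\bs$. Since $E|\ip b{\bs-\ts}|\le\delta$, part (b) follows from (a) on letting $\delta\to0$.
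\done

\subsection{Proof of Theorem \ref{thm:bound}}
\label{app:bound}

\noindent\underline{Part (a).}
Under $H_0$, $\bX$ is independent of $(\bD,U)$. The score of $(W_n,\bX)$ is therefore $n^{-1/2}\sum_i(X_i-\mu_X)E(s_i\mid W_n)$. Its covariance matrix is $n^{-1}\sum_id_i^2\,\Sigma_X$, where $d_i^2=E\{E(s_i\mid W_n)^2\}$. If $d_i>0$, the variable $b_i=E(s_i\mid W_n)/d_i$ has mean zero and variance one, and is independent of $c_i$. Lemma \ref{lem:corr}(a) with $\kappa=1$ gives $d_i=E(b_is_i)\le\cJ^{1/2}$.

\medskip
\noindent\underline{Part (b).}
We may assume $h\ne0$. Fix $\delta>0$, and choose $\tilde s$ as above with $|\tilde s|\le B$. We project $\ts$ onto a bounded number of directions determined by $W_n$, bound the length of the projection, and show that the remainder is of negligible use for testing.

\medskip
\emph{Step 1: the projection is short.}
The $n\times n$ matrix $\Gamma=n^{-1}E(\ts\ts^T\mid W_n)$ is nonnegative definite. Its entries are at most $B^2/n$ in absolute value, so its trace is at most $B^2$. Fix $\ell\in(0,B^2)$. At most $N=\lfloor B^2/\ell\rfloor$ eigenvalues exceed $\ell$. Let $u^1,\ldots,u^N$ be corresponding orthogonal eigenvectors with $\|u^k\|_n=1$, chosen measurably in $W_n$, with zero vectors added if there are fewer than $N$. The eigenvalue equation gives
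\[
|u_i^k|\le\ell^{-1}\frac{B^2}n\sum_{i'}|u_{i'}^k|\le B^2/\ell .
\]
Let $\Pi$ be the orthogonal projection onto their span, and put $v=\Pi\ts=\sum_k\ip{u^k}\ts u^k$. The coordinates of $v$ are bounded by $NB^3/\ell$, uniformly in $n$.

Fix a unit vector $y\in\mathbb R^N$ and set $b=\sum_ky_ku^k$. This vector is a function of $W_n$, has uniformly bounded coordinates, and satisfies $\|b\|_n\le1$. For bounded, centered $g$ and $m\in\{1,2\}$, condition \eqref{eq:acf} gives
\[
E\Bigl\{\frac1n\sum_ib_i^mg(c_i)\Bigr\}^2\le\frac{C}{n^2}\sum_{i,i'}E\bigl|E\{g(c_i)g(c_{i'})\mid W_n\}\bigr|\longrightarrow0,
\]
where $C$ does not depend on $n$. The case $m=1$ is the first condition in \eqref{eq:two}. The case $m=2$, with $g(c)=I\{c\ge t\}-\Gb(t)$, gives the second with $\kappa=1$. Lemma \ref{lem:corr}(b) and the bound $\|\bs-\ts\|_n\le\delta+o_P(1)$ now imply
\[
\sum_ky_k\ip{u^k}\ts\le\cJ^{1/2}+\delta+o_P(1).
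\]
The vector $(\ip{u^k}\ts)_{k\le N}$ has Euclidean length $\|v\|_n\le B$. Applying the last inequality on arbitrarily fine finite nets of the unit sphere of $\mathbb R^N$ yields
\begin{equation}
\label{eq:short}
\|v\|_n\le\cJ^{1/2}+\delta+o_P(1).
\end{equation}

\emph{Step 2: the remainder is negligible.}
Let $\mathcal E=E\{L(\ts)-L(v)\mid W_n,\bX\}$. We bound its second moment using two independent draws, as is customary for mixtures of likelihoods \citep[e.g.,][]{is}. The conditional law of $\ts$ given $(W_n,\bX)$ does not involve $\bX$. Let $\ts'$ be a second, conditionally independent draw from this law, and let $v'=\Pi\ts'$.

For fixed vectors $u,u'$ with coordinates bounded by a given constant, we have, uniformly,
\[
E\{L(u)L(u')\}=\prod_i(1+\sigma^2u_iu_i'/n)=\exp(\sigma^2\ip u{u'})+O(n^{-1}).
\]
Since $\ip\ts{v'}=\ip v{\ts'}=\ip v{v'}$, expanding the square gives
\begin{align*}
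E\mathcal E^2&=E\bigl\{\exp(\sigma^2\ip\ts{\ts'})-\exp(\sigma^2\ip v{v'})\bigr\}+o(1)\\
&\le\sigma^2e^{\sigma^2B^2}E|\ip{\ts-v}{\ts'-v'}|+o(1).
\end{align*}
Given $W_n$, the second moment of $\ip{\ts-v}{\ts'-v'}$ is the sum of the squares of those eigenvalues of $\Gamma$ that do not exceed $\ell$. This sum is at most $\ell B^2$. Hence
\begin{equation}
\label{eq:negl}
\limsup_nE\mathcal E^2\le\sigma^2e^{\sigma^2B^2}B\,\ell^{1/2}.
\end{equation}

\emph{Step 3: the Neyman--Pearson inequality.}
For any $k>0$,
\begin{equation}
\label{eq:np}
E\{\phi_nL(\ts)\}\le E\{\phi_nL(v)\}+E|\mathcal E|\le kE\phi_n+E\{L(v)-k\}_++E|\mathcal E| .
\end{equation}
Let $\chi(\tau)=E(e^{\tau Z-\tau^2/2}-k)_+$ for $\tau\ge0$, with $Z$ standard normal. This function is bounded and continuous, and is nondecreasing by Jensen's inequality.

Consider deterministic vectors $u_n\in\mathbb R^n$ with uniformly bounded coordinates and $\sigma\|u_n\|_n\to\tau$. A Taylor expansion and the central limit theorem give $\log L(u_n)\to N(-\tau^2/2,\tau^2)$ in distribution. As $EL(u_n)=1$,
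\[
E\{L(u_n)-k\}_+=1-E\{L(u_n)\wedge k\}\longrightarrow\chi(\tau).
\]
By passing to subsequences, $E\{L(u)-k\}_+-\chi(\sigma\|u\|_n)\to0$ uniformly over vectors $u$ with coordinates bounded by $NB^3/\ell$. Since $v$ is independent of $\bX$, \eqref{eq:short} implies
\[
\limsup_nE\{L(v)-k\}_+\le\chi(\tau_\delta),\qquad\tau_\delta=\sigma(\cJ^{1/2}+\delta).
\]

Take $k=\exp(\tau_\delta z_\alpha-\tau_\delta^2/2)$, for which $k\alpha+\chi(\tau_\delta)=\Phi(\tau_\delta-z_\alpha)$. Combine \eqref{eq:negl}, \eqref{eq:np} and Lemma \ref{lem:local}(a), and let $\ell\to0$ with $\delta$ and $B$ fixed. We obtain
\[
\limsup_nE_{n,h}\phi_n\le\Phi(\tau_\delta-z_\alpha)+\sigma\delta .
\]
Letting $\delta\to0$ proves \eqref{eq:envelope}.

\medskip
\noindent\underline{Part (c).}
Let $M_n$ be the function of $(W_n,\bX)$ that approximates $\sqrt n(\widehat\beta-\beta_0)$. By contiguity, $M_n\to N(h,\Omega)$ under $P_{n,h}$. For $u\ne0$, the test $I\{u^TM_n>0\}$ has limiting size $1/2$. Part (b) therefore gives
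\[
u^Th/(u^T\Omega u)^{1/2}\le(\cJ\,h^T\Sigma_Xh)^{1/2}.
\]
The choice $h=\Sigma_X^{-1}u$ yields $u^T\Omega u\ge u^T\Sigma_X^{-1}u/\cJ$.
\done

\subsection{Proof of Theorem \ref{thm:attain}}

\noindent\underline{Part (a).}
Condition on $(\bX,\bc)$. We show that the $V_i$ are i.i.d.\ standard exponential. For $k\le K$, let $\cA_k=\{i:e_i\ge t_k\}$, and let $i_k$ be the subject failing at $t_k$. For $K<k\le n$, set $\cA_k=\emptyset$ and $i_k=0$.

Given the history $(\cA_1,i_1,\ldots,\cA_{k-1},i_{k-1},\cA_k)$ with $\cA_k\ne\emptyset$, the index $i_k$ is uniform on $\cA_k$. Indeed, suppose $i_k=i$ and $i'\in\cA_k$. Both errors and both censoring times are at least $t_k$. Exchanging $\epsilon_i$ and $\epsilon_{i'}$ therefore preserves the history and changes $i_k$ to $i'$, and this exchange preserves probability.

Define
\[
V_i^{(k)}=\sum_{l\le k:\,i\in\cA_l}\xi_l/n_l+I\{i\notin\{i_1,\ldots,i_k\}\}\,\xi_i',
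\]
so that $V^{(0)}=(\xi_i')$ and $V^{(n)}=V$. Condition further on the history above, on $\xi_1,\ldots,\xi_{k-1}$, and on $\xi_i'$ for $i\notin\cA_k$. Outside $\cA_k$, the vectors $V^{(k-1)}$ and $V^{(k)}$ are fixed and equal. On $\cA_k$, after subtracting the common constant $\sum_{l<k}\xi_l/n_l$, they are respectively
\[
(\xi_i')_{i\in\cA_k}\qquad\text{and}\qquad(\xi_k/n_k+I\{i\ne i_k\}\xi_i')_{i\in\cA_k}.
\]
These vectors have the same law. Among $n_k$ independent standard exponentials, the minimum has the law of $\xi_k/n_k$, its position is uniform, and the other excesses are standard exponential, all independently. Hence $V^{(k)}$ and $V^{(k-1)}$ have the same distribution for every $k$, which proves (a).

\medskip
\noindent\underline{Part (b).}
We may assume $\int_0^1a=0$ and $\int_0^1a^2=1$, so that $\int w_a^2dF=1$. Then $\sum_ka_n(k)=0$ and $n^{-1}\sum_ka_n(k)^2\to1$. Also, $n^{-1}\max_ka_n(k)^2\le\max_k\int_{(k-1)/n}^{k/n}a^2\to0$. Thus $b$ satisfies \eqref{eq:scores}.

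Define $\epsilon_i^*$ by $\Lambda_F(\epsilon_i^*)=\Lambda_F(e_i)+(1-\Delta_i)\xi_i'$, using the generalized inverse. Under $H_0$, the pairs $(D_i,\epsilon_i^*)$ are i.i.d.\ with the law of $(D,\epsilon)$. If $\widehat\Lambda$ is the Nelson--Aalen estimator, then
\[
V_1-\Lambda_F(\epsilon_1^*)=\sum_{k:\,t_k\le e_1}\frac{\xi_k-1}{n_k}+\widehat\Lambda(e_1)-\Lambda_F(e_1).
\]
Fix $t$ with $P\{e\ge t\}>0$. On $\{e_1\le t\}$, the sum has conditional mean zero and conditional variance at most $n/(\#\{i:e_i\ge t\})^2=O_P(n^{-1})$. In addition, $\sup_{u\le t}|\widehat\Lambda(u)-\Lambda_F(u)|=o_P(1)$ \citep[Thm.~IV.1.1]{abgk}. Since $t$ can be chosen to make $P\{e>t\}$ arbitrarily small, $V_1-\Lambda_F(\epsilon_1^*)=o_P(1)$. The $V_i$ are i.i.d.\ exponential, so the Glivenko--Cantelli theorem gives $R_1/n-F(\epsilon_1^*)=o_P(1)$.

It follows that
\begin{equation}
\label{eq:L2}
E\{a_n(R_1)-a(F(\epsilon_1^*))\}^2\longrightarrow0
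\end{equation}
whenever $a$ is continuous on $[0,1]$. Both $a\mapsto a_n(R_1)$ and $a\mapsto a(F(\epsilon_1^*))$ are linear contractions from $L^2(0,1)$ to $L^2(P)$, so \eqref{eq:L2} extends to every $a\in L^2(0,1)$. By exchangeability, the law of large numbers and \eqref{eq:iso},
\[
\ip b\bs\stackrel P\to E\{a(F(\epsilon))s\}=E\{m_{w_a}(\infty)m_{w_0}(c)\}=\int w_aw_0\Gb\,dF .
\]
Lemma \ref{lem:local}(b) and the Cram\'er--Wold device give \eqref{eq:rho}.

By the Cauchy--Schwarz inequality, $\rho(a)\le\cJ^{1/2}$, with equality exactly when $w_a$ is a positive multiple of $w_0\Gb$. This is \eqref{eq:astar}, since $a^*(F(\epsilon))=m_{w_0\Gb}(\infty)$. The permutation test, randomized at its critical value, has size $\alpha$ by (a). By the permutational central limit theorem \citep{hss}, its critical value for $n^{-1/2}\sum_ib_ih^TX_i$ tends to $z_\alpha(h^T\Sigma_Xh)^{1/2}$. Its power therefore tends to the right-hand side of \eqref{eq:envelope}.
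\done

\subsection{Proof of Theorem \ref{thm:frontier}}

Under $H_0$, the joint law of $(b,\bc,\bs)$ does not depend on the conditional law of $X$ given $c$. We may therefore derive restrictions on $b$ from different choices of that conditional law, and then apply them under homogeneous censoring.

\medskip
\noindent\underline{Consequences of validity.}
Suppose \eqref{eq:valid} holds for a joint law in which $X$ is bounded with mean zero and variance one. We claim that
\begin{equation}
\label{eq:conseq}
\frac1n\sum_ib_iE(X_i\mid c_i)=o_P(1),\qquad
\nu_n:=\frac1n\sum_ib_i^2\Var(X_i\mid c_i)\le\kappa+o_P(1).
\end{equation}
By Slutsky's theorem, \eqref{eq:valid} also holds for $Z_n'=n^{-1/2}\sum_ib_iX_i$, which is therefore tight. Given the errors, the censoring times and $U$, the variable $Z_n'$ has mean $n^{-1/2}\sum_ib_iE(X_i\mid c_i)$ and bounded variance $\nu_n$. This conditional mean must be $O_P(1)$, which proves the first claim.

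If the second claim fails, there is $\delta>0$ such that $P\{\nu_n>\kappa+\delta\}\ge\delta$ along a subsequence. On this event, the Berry--Esseen theorem shows that the conditional CDF of $Z_n'$ is uniformly within $Cn^{-1/2}\max_i|b_i|=o_P(1)$ of a normal CDF with variance $\nu_n$. Whatever its mean, that normal law puts mass at least $2\Phi(-z/\sqrt{\kappa+\delta})$ outside $[-z,z]$. Hence
\[
\limsup_nP\{|Z_n'|>z\}\ge2\delta\,\Phi(-z/\sqrt{\kappa+\delta}),
\]
which contradicts \eqref{eq:valid} for large $z$.

\medskip
\noindent\underline{The bound.}
Apply \eqref{eq:conseq} with $X$ proportional to a bounded, centered, nondegenerate $g(c)$. This gives the first condition in \eqref{eq:two}. Applying it with $X=\pm I\{c\ge t\}/\Gb(t)^{1/2}$, where the sign is fair and independent of $c$, gives the second. Lemma \ref{lem:corr}(b) yields $|\ip b\bs|\le\cJ_\kappa^{1/2}+o_P(1)$. Now \eqref{eq:frontier} follows from Lemma \ref{lem:local}(b) and Slutsky's theorem.

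\medskip
\noindent\underline{Attainment.}
Let $\theta$ minimize $j$, and put $w=v_\theta/\cJ_\kappa^{1/2}$, $A_1=\int w^2\Gb\,dF$ and $A_2=\int w^2dF$. Then $(1-\theta)A_1+\theta A_2/\kappa=1$. By \eqref{eq:jprime}, the difference $A_1-A_2/\kappa$ is zero if $0<\theta<1$, nonnegative if $\theta=0$, and nonpositive if $\theta=1$. In every case, $\max(A_1,A_2/\kappa)=1$. Since $A_1\le A_2$ and $\kappa\ge1$, it follows that
\[
A_1\le1\le A_2\le\kappa .
\]
Choose $\omega\in[0,1]$ with $(1-\omega)A_1+\omega A_2=1$.

Let $\epsilon_i^*$ be as in the preceding proof. Under $H_0$, $(X_i,c_i,D_i,\epsilon_i^*)$ has the same law as $(X_i,c_i,D_i,\epsilon_i)$. Independently for each subject, with probability $\omega$ let $b_i^\circ$ be $m_w(\infty)$ evaluated at $\epsilon_i^*$. Otherwise, let it be $m_w(c)$ evaluated at $D_i$. These variables are covariate-blind. By \eqref{eq:iso}, for any joint law of $(X,c)$ with $c\sim G$,
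\[
E(b_i^\circ\mid X_i,c_i)=0,\quad E\{(b_i^\circ)^2\mid X_i,c_i\}\le\kappa,\quad E(b_i^\circ)^2=1,\quad E(b_i^\circ s_i)=\int ww_0\Gb\,dF=\cJ_\kappa^{1/2}.
\]
Center and scale the $b_i^\circ$ to obtain scores satisfying \eqref{eq:scores}. On the event that all $b_i^\circ$ are equal, whose probability tends to zero, use any fixed standardized vector.

By the central limit theorem, $Z_n$ is asymptotically normal under $H_0$, with mean zero and variance $E\{(X-\mu_X)^2(b^\circ)^2\}/\Sigma_X\le\kappa$. The scores are therefore $\kappa$-valid. Since $\ip b\bs\to\cJ_\kappa^{1/2}$ in probability, Lemma \ref{lem:local}(b) shows that they attain \eqref{eq:frontier}. The assertions about $\cJ_\kappa$ were proved following \eqref{eq:jprime}.
\done

\subsection{Proof of Theorem \ref{thm:design}}

The statistic $Z_n$ is unchanged by positive affine transformations of $X$, so we may assume that $Q$ has mean zero and variance one. The balanced two-point case is then exactly the case $X^2=1$ almost surely.

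For (a), obtain $b$ by centering and scaling $\bs$. For every joint law with the given marginals, $E(Xs)=0$ and $E(X^2s^2)=\cI$. Hence $Z_n\to N(0,1)$ under $H_0$. Also $\ip b\bs\to\cI^{1/2}$ in probability, and Lemma \ref{lem:local}(b) gives the stated power.

For (b), let $\mu_3=EX^3$ and $\gamma=\Var(X^2)>0$. Fix a bounded $g$ with $Eg(c)=0$. For small $\delta>0$, both
\[
1+\delta\,x\,g(c)\qquad\text{and}\qquad1+\delta\,(x^2-1)\,g(c)
\]
are densities with respect to $Q\times G$ that have marginals $Q$ and $G$. Under the first, $E(X\mid c)=\delta g(c)$, so \eqref{eq:conseq} gives the first condition in \eqref{eq:two}. Under the second,
\[
\Var(X\mid c)=1+\delta\gamma\,g(c)-\delta^2\mu_3^2\,g(c)^2 .
\]
Since $\|b\|_n=1$, \eqref{eq:conseq} with $\kappa=1$ gives
\[
\frac1n\sum_ib_i^2g(c_i)\le\frac{\delta\mu_3^2}{\gamma}\sup_ug(u)^2+o_P(1).
\]
The distribution of the left-hand side does not depend on $\delta$, so we may let $\delta\to0$. Taking $g(c)=I\{c\ge t\}-\Gb(t)$ gives the second condition in \eqref{eq:two} with $\kappa=1$. The bound follows from Lemmas \ref{lem:corr}(b) and \ref{lem:local}(b).

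Finally, the scores of Theorem \ref{thm:attain} with $a=a^*$ are independent of $\bX$ under $H_0$, whatever the joint law of $(X,c)$. They therefore satisfy \eqref{eq:valid} with $\kappa=1$, and they attain the bound by \eqref{eq:rho}.
\done

\end{document}
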